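# A Sharp Freezing Criterion for the Hierarchical Random Energy Model with Log-Concave Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the interactions of the hierarchical Random Energy Model can be weakened before its entropy crisis disappears. The energies may have any centered log-concave density at each level, provided the annealed free energy is finite. The entropy then vanishes at a positive temperature if and only if an explicit series converges. Gaussian energies of variance $(\log N)^\alpha$ on blocks of $N$ spins freeze exactly when $\alpha>1$, and the entropy then vanishes faster than any power of $T-T_c$. The variance alone does not decide the matter: with the original variance $N^{1-\sigma}$, $0<\sigma<1$, uniform energies never freeze, nor do Gaussian energies truncated at a fixed number of standard deviations.

---

Whether a disordered system can exhaust its entropy at a positive temperature is an old question in the theory of glasses [1]. In mean field it can, as Derrida's Random Energy Model (REM) shows [2], and the role of the energy distribution in that setting is studied in [3]. Castellana, Decelle, Franz, Mézard and Parisi [4] placed the REM on Dyson's hierarchical lattice [5], with an interaction of variance $N^{1-\sigma}$ on blocks of $N$ spins. They found perturbative and numerical evidence of an entropy crisis for $0<\sigma<1$. For Gaussian energies, Castellana [6] proved that the thermodynamic limit exists and bounded the critical temperature from above, leaving the existence of the transition open.

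In this letter we find the exact limit of this scenario for log-concave energies. The criterion resembles the one conjectured by Dyson for hierarchical ferromagnets with a *continuous* symmetry, namely summability of the inverse couplings, which Bleher and Major proved for a class of such models [7]. Here the spins are discrete, and no regularity from one level to the next is required.

The model has $N=2^n$ Ising spins, grouped into dyadic blocks $B$ of $2^k$ spins at each level $k=0,\dots,n$. Its Hamiltonian is

$$H_n[S]=-\sum_B\epsilon_B(S_B).\tag{1}$$

There is one variable $\epsilon_B(\omega)$ for each block and each of its configurations $\omega$. These variables are independent, with law $\mu_k$ at level $k$. Our sign is opposite to that of [4], which is immaterial for symmetric laws.

We assume throughout that **each $\mu_k$ has mean zero and a log-concave density $\rho_k$**, and that

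$$\sum_k2^{-k}\psi_k(\beta)<\infty\quad\text{for all }\beta>0,\qquad \psi_k(\beta)=\log\int e^{\beta x}\,d\mu_k(x).\tag{2}$$

Put $p_n(\beta)=2^{-n}\mathbb E\log Z_n$, where $Z_n$ is the partition function and $\beta=1/T$. Jensen's inequality gives $0\le p_n-p_{n-1}\le2^{-n}\psi_n$, so $p_n$ converges to a convex function $p$. The entropy density $s=p-\beta p'$, defined with the left derivative, is nonnegative and nonincreasing. We set

$$\beta_c=1/T_c=\inf\{\beta:s(\beta)=0\},$$

and say that the model *freezes* if $\beta_c<\infty$.

The criterion involves the entropy cost of tilting the law of a level, and an average of this cost over higher levels:

$$a_k(\beta)=\beta\psi_k'(\beta)-\psi_k(\beta),\qquad A_j(\beta)=\sum_{k>j}2^{j-k}a_k(\beta).\tag{3}$$

Both increase with $\beta$. Since $0<a_k(\beta)\le\psi_k(2\beta)$, the $A_j$ are finite and continuous, and $2^{-j}A_j\to0$.

**Theorem 1.** *The model freezes if and only if $\sum_j1/A_j(\beta)<\infty$ for some $\beta>0$.*

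In particular, the variance prescribed in [4] does not guarantee freezing.

**Corollary.** *Fix $0<\sigma<1$, and let $\mu_k$ be the law of a variable $\xi_k$ rescaled to variance $2^{k(1-\sigma)}$.*

*(i) If $\xi_k$ is uniform on $[-1,1]$, then $s>0$ at every positive temperature.*

*(ii) If $\xi_k$ is a standard Gaussian conditioned on $|\xi_k|\le\kappa(k+1)^\eta$, with $\kappa>0$ and $\eta\ge0$, then the model freezes if and only if $\eta>1/2$.*

For Gaussian laws of variances $v_k$, condition (2) reads $\sum_k2^{-k}v_k<\infty$. In this case $A_j=\beta^2w_j/2$, where $w_j=\sum_{k>j}2^{j-k}v_k$, and the series also determines the order of the critical temperature.

**Theorem 2.** *For Gaussian energies with nondecreasing variances,*

$$10^{-3}\sum_{j\ge0}\frac1{w_j}\le\beta_c^2\le12\sum_{j\ge0}\frac1{w_j}.$$

For $v_k=2^{k(1-\sigma)}$ the sum equals $(2^\sigma-1)/(1-2^{\sigma-1})$. Thus $T_c\asymp\sqrt{(1-\sigma)/\sigma}$ uniformly in $0<\sigma<1$, where $\asymp$ means that the ratio lies between two positive constants. By comparison, the upper bounds on $T_c$ in [6] do not vanish as $\sigma\to1$.

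The threshold lies in the logarithmic range at $\sigma=1$, where we can estimate the entropy on both sides.

**Theorem 3.** *Take Gaussian energies with $v_k=(k+1)^\alpha$. With constants depending on $\alpha$,*

$$\begin{aligned}
\log(1/s)&\asymp T^{-2/(1-\alpha)}&&\text{as }T\downarrow0,&&\text{if }0\le\alpha<1,\\
\log\log(1/s)&\asymp T^{-2}&&\text{as }T\downarrow0,&&\text{if }\alpha=1,\\
\log(1/s)&\asymp(T-T_c)^{-1/(\alpha-1)}&&\text{as }T\downarrow T_c>0,&&\text{if }\alpha>1.
\end{aligned}$$

The two halves of Theorem 1 call for different methods. Necessity comes from following the entropy of a block as its size doubles. Sufficiency comes from following the overlap of two replicas through the levels of a single system.

***Two common tools***– The first tool is Prékopa's theorem [8]: if $F(x,y)$ is log-concave on $\mathbb R^d\times\mathbb R$, then $\int F(x,y)\,dx$ is log-concave in $y$. Its use for selection probabilities is familiar in economics [9], and a related convexity of spin glass free energies appears in [10].

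Let $G$ be the Gibbs measure and $\Sigma_n(\beta)$ its mean total entropy. Let $m_j$ be the disorder-averaged probability that two replicas differ on a given block of level $j$. This probability increases with $j$, and $1-m_n=\mathbb E\sum_SG(S)^2$. By convexity of $p_n$, for $\beta<\beta'$,

$$s(\beta')\le\liminf2^{-n}\Sigma_n(\beta)\le\limsup2^{-n}\Sigma_n(\beta)\le s(\beta).\tag{4}$$

**Lemma 1.** *We have $-\beta\Sigma_n'\le\Sigma_n(\Sigma_n+2)$ and $1-m_n\le2/(\Sigma_n+2)$.*

*Proof.* Draw the disorder, then draw $S$ from $G$. Let $Y=-\log G(S)+\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. The law of the disorder is invariant under flipping any set of spins. Hence, for any fixed configuration $S^0$, the density of $Y$ is

$$2^Ne^{-y}\,\mathbb P\big(-\log G(S^0)\le y\big).$$

Since $-\log G(S^0)$ is a convex function of the energies, this density is log-concave by Prékopa's theorem.

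A log-concave law on $[0,\infty)$ gives no larger an average to a convex function than the exponential law with the same mean [11]. Therefore $\operatorname{Var}Y\le(\mathbb EY)^2$ and $\mathbb Ee^{-Y}\le1/(1+\mathbb EY)$. Both claims follow from

$$\mathbb EY=\Sigma_n+1,\qquad \mathbb Ee^{-Y}=\frac{1-m_n}2,\qquad \operatorname{Var}Y\ge1+\mathbb E\operatorname{Var}_G(\beta H_n)=1-\beta\Sigma_n'.\qquad\square$$

The second tool is the standard representation of sampling by a race of exponential clocks. Take finitely many independent positive weights $z_\omega$, with sum $z$. Put $\tau_\omega=\mathcal E_\omega/z_\omega$, where the $\mathcal E_\omega$ are independent standard exponentials. Let $\tau=\min_\omega\tau_\omega$, attained at $\hat\omega$. Given the weights, $\hat\omega$ has law $z_\omega/z$, and $z\tau$ is a standard exponential independent of $\hat\omega$.

After averaging over the weights the clocks remain independent, with

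$$\mathbb P(\tau_\omega>t)=\mathbb Ee^{-tz_\omega}=e^{-\Lambda_\omega(t)}.$$

Each $\Lambda_\omega$ is concave and increases from $0$ to $\infty$. Write $\Lambda_R=\sum_{\omega\in R}\Lambda_\omega$ and $L(t)=\mathbb P(\tau>t)$, so that $L(\tau)$ is uniform on $(0,1)$. Let $\nu$ be the averaged law of $\hat\omega$.

The winner lies in $R$ if some clock in $R$, and no clock outside it, has rung by time $t$. For every $R$ and $t$ we therefore have

$$\nu(R)\ge\big(e^{\Lambda_R(t)}-1\big)L(t)\ge\Lambda_R(t)L(t).\tag{5}$$

***Lower bound on the entropy***– We first bound the entropy that one level can remove.

**Lemma 2.** *For $k\ge1$, $\Sigma_k(\beta)\ge2\Sigma_{k-1}(\beta)-a_k(\beta)-3$.*

*Proof.* Condition on the two halves of the system, and let $g$ be the product of their Gibbs measures. Run the race with

$$z_\omega=g_\omega W_\omega,\qquad W_\omega=e^{\beta\epsilon(\omega)-\psi_k(\beta)},$$

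where $\epsilon$ denotes the top-level energies. Then $G(\omega)=z_\omega/z$. Writing $\operatorname{Ent}$ for Shannon entropy,

$$\mathbb E\operatorname{Ent}(G)=\operatorname{Ent}(\nu)-\mathbb E\log\frac{G(\hat\omega)}{\nu(\hat\omega)}.\tag{6}$$

We have $\Lambda_\omega(t)=\lambda(g_\omega t)$, where $\lambda(t)=-\log\mathbb Ee^{-tW}$ is concave. Thus the ratio

$$\nu(\omega)/g_\omega=\int_0^\infty L(t)\lambda'(g_\omega t)\,dt$$

is a nonincreasing function of $g_\omega$. Also, $g_\omega\ge g_{\omega'}$ implies $\nu(\omega)\ge\nu(\omega')$, because exchanging the pairs $(W,\mathcal E)$ of the two states turns a win of $\omega'$ into a win of $\omega$. These two facts show that $g$ majorizes $\nu$. Hence $\operatorname{Ent}(\nu)\ge\operatorname{Ent}(g)$.

For the last term of (6), put $\chi(y)=\mathbb E\min(1,W/y)$. Concavity of $1-e^{-x}$ gives, for all $u,y>0$,

$$\lambda(u)\ge\mathbb E(1-e^{-uW})\ge(1-e^{-uy})\chi(y).$$

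Take $u=g_{\hat\omega}\tau$ and $y=W_{\hat\omega}$, so that $uy=G(\hat\omega)z\tau$. The same concavity and (5) yield

$$\nu(\hat\omega)\ge G(\hat\omega)\,(1-e^{-z\tau})\,L(\tau)\,\chi(W_{\hat\omega}).$$

The second and third factors on the right are uniform on $(0,1)$, so each has mean logarithm $-1$.

To treat the fourth, consider the size-biased law of $W$, with distribution function $F(y)=\mathbb E[W;W\le y]$. Because $g_\omega/z$ decreases with $W_\omega$, the law of $W_{\hat\omega}$ has a nonincreasing density with respect to this law, and so is stochastically smaller. Since $\chi$ decreases and $\chi(y)\ge F(y)/y$,

$$-\mathbb E\log\chi(W_{\hat\omega})\le-\mathbb E[W\log\chi(W)]\le\mathbb E[W\log W]-\mathbb E[W\log F(W)]=a_k+1.$$

The expectation subtracted in (6) is thus at most $a_k+3$. Averaging over the two halves completes the proof. $\square$

Set $K_j(\beta)=A_j(\beta)+3$. Then $2K_j=K_{j+1}+a_{j+1}+3$, and Lemma 2 becomes

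$$\Sigma_{j+1}-K_{j+1}\ge2(\Sigma_j-K_j).\tag{7}$$

As $\beta$ grows, $\Sigma_j$ decreases continuously from $2^j\log2$ to $0$, while $K_j$ increases from $3$. For $j\ge5$ there is therefore a unique $\beta_j>0$ such that

$$\Sigma_j(\beta_j)=4K_j(\beta_j).$$

Write $\bar K_j=K_j(\beta_j)$. Inequality (7), together with $2K_j\ge K_{j+1}$, gives $\beta_{j+1}\ge\beta_j$ and $\Sigma_{j+1}(\beta_j)\ge6\bar K_j$. Iterating (7) and using (4), we also obtain

$$s(\beta_j)\ge2^{-j},\qquad\text{hence}\qquad\beta_j\le\beta_c.\tag{8}$$

On $[\beta_j,\beta_{j+1}]$ we have $\Sigma_{j+1}\ge12$. By Lemma 1, the derivative of $1/\Sigma_{j+1}$ with respect to $\log\beta$ is at most $7/6$ there. Consequently

$$\frac1{4\bar K_{j+1}}-\frac1{6\bar K_j}\le\frac76\log\frac{\beta_{j+1}}{\beta_j}.$$

Multiplying by $12$ and summing, we find for $5\le i\le n$

$$\sum_{j=i}^n\frac1{\bar K_j}\le14\log\frac{\beta_n}{\beta_i}+\frac3{\bar K_i}.\tag{9}$$

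If $\beta_c<\infty$, then (8) and (9) give $\sum_j1/(A_j(\beta_c)+3)<\infty$. This forces $A_j(\beta_c)\to\infty$, and hence $\sum_j1/A_j(\beta_c)<\infty$. The condition of Theorem 1 is therefore necessary.

***Freezing from the overlap of two replicas***– Fix $n$ and $\beta$, and draw $S$ from $G$. For a block $B$ of level $j$, let $\mathcal F_B$ be generated by the energies of all blocks that do not strictly contain $B$. Let $h_j$ be the conditional entropy of $S_B$ given $\mathcal F_B$.

For $j<n$, put $d_j=m_{j+1}-m_j$. This is the probability that two replicas agree on $B$ and differ on its parent $B^+$. The corresponding events for the two halves of $B^+$ are disjoint, so $d_j\le1/2$.

**Lemma 3.** *For $j<n$, $d_jh_j\le2$.*

*Proof.* For each configuration $\omega$ of $B^+$, let $z_\omega$ be the partition function restricted to $S_{B^+}=\omega$. Given $\mathcal F_B$ these weights are independent, because they involve disjoint sets of the remaining energies. Run the race conditionally on $\mathcal F_B$.

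Let $R$ be the set of configurations that agree with $\hat\omega$ on $B$, and let $\tau'$ be the second smallest clock in $R$. We bound $\mathbb E\log(\tau'/\tau)$ from both sides.

Let $\Gamma$ be the Gibbs weight of $R\setminus\{\hat\omega\}$, so that $\mathbb E\Gamma=d_j$. Given the weights, $\hat\omega$ and $\tau$, the difference $\tau'-\tau$ is exponential with rate $z\Gamma$. For $u\ge0$, it follows that

$$\Phi(u):=\mathbb P(\tau'>e^u\tau)=\mathbb E\frac1{1+(e^u-1)\Gamma}=2^N\,\mathbb E\frac{e^{-\beta H_n[S^0]}}{\sum_{S}e^{-\beta H_n[S]+u\mathbf 1(S\in\mathcal A)}}.$$

Here $S^0$ is fixed, and $\mathcal A$ consists of the configurations that agree with $S^0$ on $B$ but not on $B^+$. The last fraction is jointly log-concave in $u$ and the energies, so $\Phi$ is log-concave by Prékopa's theorem. Since $\Phi(0)=1$ and $\Phi'(0)=-d_j$, we get $\Phi(u)\le e^{-d_ju}$. Integration gives

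$$\mathbb E\log(\tau'/\tau)\le1/d_j.$$

In the other direction, condition only on $\mathcal F_B$, $\hat\omega$ and $\tau$. The losing clocks are then independent, each conditioned to exceed $\tau$. Hence

$$\mathcal E=\Lambda_{R\setminus\{\hat\omega\}}(\tau')-\Lambda_{R\setminus\{\hat\omega\}}(\tau)$$

is a standard exponential. By concavity of $\Lambda_R$ and (5),

$$\frac{\tau'}\tau\ge\frac{\Lambda_R(\tau')}{\Lambda_R(\tau)}\ge\frac{\mathcal E\,L(\tau)}{\nu(R)}.$$

Now $\mathbb E\log\mathcal E>-1$, $\mathbb E\log L(\tau)=-1$ and $-\mathbb E\log\nu(R)=h_j$. Thus $h_j-2\le1/d_j$, and $d_jh_j\le1+2d_j\le2$. $\square$

We next bound $h_j$ from below, using the principle that a biased selection costs mutual information [12]. Let $D_k$ be the relative entropy, with respect to $\mu_k$, of the law of the selected energy $\epsilon_B(S_B)$ at level $k$.

The two halves of $B^+$ share the same field $\mathcal F_B$. Adding to it the independent array $\epsilon_{B^+}$ gives $\mathcal F_{B^+}$. With $I$ denoting mutual information, subadditivity of the entropy yields

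$$2h_j\ge h_{j+1}+I(S_{B^+};\epsilon_{B^+}\mid\mathcal F_B)\ge h_{j+1}+I(S_{B^+};\epsilon_{B^+})\ge h_{j+1}+D_{j+1}.$$

The second step uses the independence just noted. The third is the data processing inequality for the map $(\omega,\epsilon)\mapsto\epsilon(\omega)$. By iteration,

$$h_j\ge\sum_{k=j+1}^n2^{j-k}D_k.\tag{10}$$

**Lemma 4.** *(i) $\beta m_k\le2^{2^k}\sup\rho_k$.*

*(ii) If $b>0$ and $\beta m_k\ge4b$, then $D_k\ge\frac12m_ka_k(b)-2$.*

*(iii) If $\mu_k$ is Gaussian with variance $v_k$, the selected energy has mean $\beta m_kv_k$, and $D_k\ge\frac12\beta^2m_k^2v_k$.*

*Proof.* Fix a configuration $\omega$ of a level-$k$ block $B$. The selected energy $X=\epsilon_B(S_B)$ has density

$$\Psi(x)=2^{2^k}\,\mathbb E\big[G(S_B=\omega)\mid\epsilon_B(\omega)=x\big]$$

with respect to $\mu_k$. This function increases from $0$ to $2^{2^k}$. Differentiating the Gibbs weight gives

$$0\le\Psi'\le\beta\Psi,\qquad\int\Psi'\,d\mu_k=\beta m_k.$$

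This proves (i). For (iii), use Gaussian integration by parts and the standard bound $D_k\ge(\mathbb EX)^2/(2v_k)$.

For (ii), let $\ell(x)=-\log\mu_k(x,\infty)$. This function is convex by Prékopa's theorem, and $\rho_k=\ell'e^{-\ell}$. Let $y$ be the supremum of the points where $\ell$ is finite and $\ell'\le2b$. Since $\int\Psi'e^{-\ell}dx=\int\Psi\,d\mu_k=1$, splitting $\int\Psi'd\mu_k$ at $y$ gives

$$\beta m_k\le2b+\beta\,\mathbb P(X>y).$$

Thus $\mathbb P(X>y)\ge m_k/2$. Data processing for the event $\{X>y\}$ now gives

$$D_k\ge\tfrac12m_k\,\ell(y)-\log2.$$

It remains to show that $\ell(y)\ge a_k(b)-2$. Under $\mu_k$, the variable $\ell(x)$ is a standard exponential. Under the tilted law $e^{bx-\psi_k(b)}d\mu_k$, it has density

$$\phi(t)=\exp\big[-t+b\,\ell^{-1}(t)-\psi_k(b)\big],\qquad t>0.$$

Everywhere $(\log\phi)'\ge-1$, which implies $\phi(t)\le\int_t^\infty\phi\le1$. For $t>\ell(y)$ we have $(\log\phi)'\le-1/2$, so the mean of $\phi$ is at most $\ell(y)+2$. Therefore

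$$a_k(b)=\int_0^\infty\phi(t)\,[t+\log\phi(t)]\,dt\le\ell(y)+2.\qquad\square$$

Suppose now that $\sum_j1/A_j(b)<\infty$. To avoid truncating the sums (3), define the *closed system* of depth $n$ by replacing $\mu_n$ with the centered Gaussian law whose entropy cost at $b$ is $2A_{n-1}(b)$. In this system,

$$\sum_{k=j+1}^n2^{j-k}a_k(b)=A_j(b)\qquad\text{for all }j<n.$$

Its pressure $\tilde p_n$ satisfies

$$0\le\tilde p_n-p_{n-1}\le2^{1-n}A_{n-1}(b)\,\beta^2/b^2.$$

Hence $\tilde p_n\to p$, and (4) holds also for its entropy $\tilde\Sigma_n$. All the preceding lemmas apply to it.

Choose $i$ with $\sum_{j\ge i}1/A_j(b)\le1/96$. By Lemma 4(i), we can choose $\beta\ge16b$ so large that $m_i\le1/4$ in every closed system of depth $n>i$.

Whenever $m_{j+1}\ge1/4$, Lemma 4(ii) and (10) give $h_j\ge A_j(b)/8-2$. Lemma 3 and $d_j\le1/2$ then give $d_j\le24/A_j(b)$. Summing from the last level at which $m_j\le1/4$, we obtain

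$$m_n\le\frac14+24\sum_{j\ge i}\frac1{A_j(b)}\le\frac12.$$

By Lemma 1, $\tilde\Sigma_n(\beta)\le2$ for all $n>i$, and (4) gives $\beta_c\le\beta$. This completes the proof of Theorem 1. $\square$

***Bounded energies***– We now prove the Corollary. In both cases $\mathbb Ee^{t\xi_k}\le e^{t^2/2}$ and $\operatorname{Var}\xi_k$ is bounded away from zero, so (2) holds. At fixed $\beta$, the cost $a_k(\beta)$ is that of tilting $\xi_k$ by

$$t_k=\beta\,2^{k(1-\sigma)/2}\big/\sqrt{\operatorname{Var}\xi_k},$$

and $\log t_k\asymp k$ for large $k$.

For the uniform law,

$$a_k=t_k\coth t_k-1-\log\frac{\sinh t_k}{t_k}=\log t_k+O(1).$$

Hence $A_j\asymp j$, and the series diverges for every $\beta$. This proves (i).

For (ii), put $\kappa_k=\kappa(k+1)^\eta$. Under the tilt, $t_k(\kappa_k-\xi_k)$ has a density proportional to

$$\exp\big[-(1-\kappa_k/t_k)y-y^2/(2t_k^2)\big],\qquad0\le y\le2\kappa_kt_k.$$

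By dominated convergence, the integral and the first moment of this function tend to $1$. It follows that

$$\psi_k=t_k\kappa_k-\tfrac12\kappa_k^2-\log t_k+O(1),\qquad\beta\psi_k'=t_k\kappa_k+O(1).$$

Thus $a_k=\frac12\kappa_k^2+\log t_k+O(1)$ and $A_j\asymp j^{2\eta}+j$. The series converges exactly when $\eta>1/2$. $\square$

In case (ii), the total variation distance between $\mu_k$ and the Gaussian law of the same variance is $O(\kappa_ke^{-\kappa_k^2/2})$. Taking $\eta=1/2$ and $\kappa$ large makes this smaller than any prescribed inverse power of the block size. Such a perturbation preserves all means and variances, and yet removes the entropy crisis.

***Critical temperature for Gaussian energies***– Write $U_n=\sum_{j=0}^n1/w_j$. The closed system now has top variance $2w_{n-1}$, independently of $b$. Lemma 4(iii) and (10) give

$$h_j\ge\tfrac12\beta^2m_{j+1}^2w_j.$$

By Lemma 3,

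$$m_{j+1}^3-m_j^3\le3m_{j+1}^2d_j\le\frac{12}{\beta^2w_j}.\tag{11}$$

Since $h_0\le\log2$, we also have $m_1^3\le12/(\beta^2w_0)$. Therefore

$$m_n^3\le12U_n/\beta^2.\tag{12}$$

If $\beta^2>12U_\infty$, then $m_n$ stays away from $1$, and $\tilde\Sigma_n$ stays bounded by Lemma 1. This proves the upper bound of Theorem 2.

For the lower bound, monotonicity of the variances implies that $w_j$ is nondecreasing and that $v_k\le w_5$ for $k\le5$. The original system of depth $5$ has $63$ blocks, and $\mathbb E\log Z_5\ge32\log2$. Lemma 4(iii) therefore gives

$$\Sigma_5(\beta)\ge32\log2-63\beta^2w_5.$$

Comparing with $\Sigma_5(\beta_5)=2\beta_5^2w_5+12$, we find $\beta_5^2w_5\ge1/7$. Hence $\bar K_j\le22\beta_j^2w_j$ for all $j\ge5$.

Group the indices $5\le j\le n$ according to the integer $l\ge0$ for which $e^{-l-1}<\beta_j/\beta_n\le e^{-l}$. By (9), the sum of $1/\bar K_j$ over each group is at most $15$. Thus

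$$\sum_{j=5}^n\frac1{w_j}\le22\sum_{j=5}^n\frac{\beta_j^2}{\bar K_j}\le\frac{330\,\beta_n^2}{1-e^{-2}}\le382\,\beta_n^2.$$

Since $w_{j+1}\le2w_j$, the terms with $j<5$ add at most $62/w_5\le434\beta_n^2$. We conclude that

$$U_n\le10^3\beta_n^2\qquad(n\ge5).\tag{13}$$

Together with (8), this proves Theorem 2. $\square$

***Entropy near the threshold***– Take $v_k=(k+1)^\alpha$, so that $w_j\asymp(j+1)^\alpha$. Below, $c$ and $C$ denote positive constants depending on $\alpha$. We use the identity

$$\frac{p(b)}b-\frac{p(\beta)}\beta=\int_b^\beta\frac{s(x)}{x^2}\,dx,\qquad b<\beta,\tag{14}$$

and its finite-volume version. Both $p_n(x)$ and $\tilde p_n(x)$ lie within $2^{-n}w_{n-1}x^2$ of $p(x)$. Since entropies are nonincreasing, (14) gives

$$s(\beta)\le2^{-n}\left[\min\{\Sigma_n(b),\tilde\Sigma_n(b)\}+\frac{2\beta^3w_{n-1}}{\beta-b}\right].\tag{15}$$

Suppose first that $\alpha\le1$ and that $\beta$ is large. Let $n_+$ be the first index with $U_{n_+}\ge10^3\beta^2$. By (8) and (13), $s(\beta)\ge2^{-n_+}$.

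Let $n_-$ be the last index with $384U_{n_-}\le\beta^2$. By (12) and Lemma 1, $\tilde\Sigma_{n_-}(\beta/2)\le2$. Hence (15) gives $s(\beta)\le C\beta^2n_-^\alpha2^{-n_-}$.

For $\alpha<1$ we have $n_\pm\asymp\beta^{2/(1-\alpha)}$, and for $\alpha=1$ we have $\log n_\pm\asymp\beta^2$. The first two statements of Theorem 3 follow.

Suppose next that $\alpha>1$, so that $\beta_c<\infty$. Write $\beta=\beta_c-t$ with $t>0$ small. Now $\bar K_j\asymp j^\alpha$. Letting the upper index in (9) tend to infinity gives

$$\beta_c-\beta_n\ge c\,n^{1-\alpha}$$

for large $n$. We can thus choose $n\asymp t^{-1/(\alpha-1)}$ with $\beta_n\le\beta-t$. Using $b=\beta_n$ in (15), we obtain

$$s(\beta)\le C\,2^{-n}n^\alpha/t.\tag{16}$$

For the opposite bound, consider the closed systems at $\beta'=\beta_c-t/2$. By (4), $\tilde\Sigma_n(\beta')\to\infty$, so $m_n\to1$ by Lemma 1. Summing (11) from level $j$ upward, we can choose $j\asymp t^{-1/(\alpha-1)}$ such that $m_j\ge1-t/(4\beta_c)$ for all large $n$. Put

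$$r=\beta'm_j/\beta\ge1+t/(4\beta),$$

and multiply all energies of level $j$ by $r$.

In law, this adds independent Gaussians of variance $(r^2-1)v_j$. By Jensen's inequality, $\tilde p_n(\beta)/\beta$ rises by at most $2^{-j}v_j\beta(r^2-1)/2$. By convexity in the multiplier and Lemma 4(iii), $\tilde p_n(\beta')/\beta'$ rises by at least

$$2^{-j}v_j\beta'm_j(r-1)=2^{-j}v_j\beta r(r-1).$$

The modified system has nonnegative entropy, so its first ratio is still at least its second. Before the modification we must therefore have had

$$\frac{\tilde p_n(\beta)}\beta-\frac{\tilde p_n(\beta')}{\beta'}\ge2^{-j}v_j\,\frac{\beta(r-1)^2}2\ge c\,2^{-j}t^2.$$

Letting $n\to\infty$ and using (14), we find $s(\beta)\ge c\,t\,2^{-j}$. With (16), this gives $\log(1/s)\asymp t^{-1/(\alpha-1)}$, and completes the proof of Theorem 3. $\square$

***Conclusions***– For log-concave energies, the entropy crisis proposed in [4] is governed by the summability of the inverse averaged entropy costs $1/A_j$. Gaussian variances can be lowered from a power of the volume to $(\log N)^\alpha$ for any $\alpha>1$, but not to $\log N$. Uniform energies with power-law variance have a cost of order $\log N$, and fall just on the liquid side.

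The criterion concerns the vanishing of the entropy, and does not exclude other singularities where $s>0$. The proofs need a log-concave density, so they do not cover the binomial law used in the numerical part of [4]. Natural next steps are to treat discrete laws, and to decide whether $T_c/\sqrt{1-\sigma}$ converges as $\sigma\to1$ in the Gaussian model.

---

[1] W. Kauzmann, Chem. Rev. **43**, 219 (1948).

[2] B. Derrida, Phys. Rev. Lett. **45**, 79 (1980).

[3] F. Angeletti, E. Bertin and P. Abry, *On the existence of a glass transition in a Random Energy Model*, arXiv:1303.5555.

[4] M. Castellana, A. Decelle, S. Franz, M. Mézard and G. Parisi, Phys. Rev. Lett. **104**, 127206 (2010); arXiv:0912.3634.

[5] F. J. Dyson, Commun. Math. Phys. **12**, 91 (1969).

[6] M. Castellana, *Rigorous results for hierarchical models of structural glasses*, arXiv:1403.5667.

[7] P. M. Bleher and P. Major, *On a conjecture of Dyson*, preprint.

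[8] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[9] A. Caplin and B. Nalebuff, Econometrica **59**, 25 (1991).

[10] W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, arXiv:2311.08351.

[11] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston, 1975), Chap. 4.

[12] D. Russo and J. Zou, *How much does your data exploration overfit? Controlling bias via information usage*, arXiv:1511.05219.
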